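\documentclass[preprint,amsmath,amssymb,aps,longbibliography]{revtex4-2}

\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\GT}{P_{\rm GT}}
\newcommand{\ML}{P_{\rm ML}}

\begin{document}

\title{Regularization that improves the maximum likelihood method for every ground truth: Gauge fixing in Kullback -- Leibler risk}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The strongest guarantee for a regularization is that it lowers the expected Kullback -- Leibler divergence whatever distribution generates the data, inside or outside the model. We determine when the maximum likelihood method admits such a regularization. For regular models of continuous data and all large sample sizes $N$, it does so with exactly two exceptions: the Gaussian shift models with one and with two parameters. The construction uses a gauge symmetry that comes from exchanging the data with a future observation. Fixing this gauge attains, without any hyperparameter, the largest gain that can be guaranteed for exchangeable data. For compact models the gain is the same number for every ground truth. It equals $E_0/N^2+o(N^{-2})$, where $E_0$ is the ground state energy of a Schr\"odinger operator on the model. For the normal model with unknown mean and covariance, we give a regularization in closed form.
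\end{abstract}

\maketitle

\section{Introduction}

A density estimator assigns a probability density $P(x|\xi)$ to data $\xi=(\xi_1,\dots,\xi_N)$ drawn from an unknown ground truth $\GT$. Its performance is measured by the risk, the expected Kullback -- Leibler divergence~(KL divergence)
\begin{equation}
\left\langle D[\GT,P(\cdot|\xi)]\right\rangle_{\rm data}
=\left\langle\int dx\,\GT(x)\ln\frac{\GT(x)}{P(x|\xi)}\right\rangle_{\rm data}.
\label{eq_intro}
\end{equation}
A regularization of the maximum likelihood method typically lowers the risk for some ground truths and raises it for others. The user cannot tell which case applies, or whether the model contains $\GT$ at all.

Ichiki~\cite{ichiki} asked for a regularization without this defect and proposed to derive it from gauge symmetry, as in the theory of spin glasses~\cite{nishimori}. His estimator $\hat P_\beta$ is a Boltzmann average over a set $\mathcal M$ of models. He argued that a difference of risks is gauge invariant, and concluded that the Nishimori condition $\beta=N$ is optimal for every $\GT$. This holds when $\GT$ is averaged over $\mathcal M$~\cite{aitchison,iba}, but it fails for individual ground truths. For example, if $\mathcal M=\{P_+,P_-\}$ and $\GT=(P_++P_-)/2$, the risk is zero at $\beta=0$ and positive at $\beta=N$. The question behind the proposal therefore remains: can the maximum likelihood method be improved for all ground truths at once, and by how much?

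Much is known when the model contains the ground truth. Bayesian predictive densities dominate the maximum likelihood density in normal and gamma models~\cite{aitchison}. Further improvement by shrinkage, and its relation to the transience of Markov processes, have been studied in detail~\cite{stein,brown,eaton,komaki01,glx,bgx,takanashi}. For general models there is an asymptotic theory at order $N^{-2}$~\cite{komaki96,hartigan,komaki06}. Outside the model, bootstrap averaging improves on maximum likelihood asymptotically at each fixed regular ground truth~\cite{fushiki}, and leave-one-out arguments bound the excess loss over the best member of the model~\cite{forster,mourtada,fogel}. These results do not order two risks for all ground truths at one sample size.

In the present paper we obtain such an ordering. Our main result, Theorem~\ref{th_ml}, states that for all large $N$ the maximum likelihood method can be strictly improved for every ground truth in every regular model, except in the Gaussian shift models with one or two parameters, where it cannot. Theorem~\ref{th_gain} attains the best guaranteed gain, and Theorem~\ref{th_size} evaluates it for compact models. The idea of Ref.~\cite{ichiki}, that a symmetry should make a difference of risks independent of $\GT$, turns out to be right for a different symmetry.

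Theorem~\ref{th_gain}, our tool, has several precedents. It is a Pythagorean theorem for the KL divergence~\cite{csiszar} and an instance of the principle that incoherent predictions can be improved~\cite{freedman,mohri}. For $N=1$ and a finite sample space, part (b) is the projection onto reversible Markov chains of Wolfer and Watanabe~\cite{wolfer}. Its eigenvalue problem is known for finite nonnegative tensors~\cite{friedland,luman}, and Fogel and Feder~\cite{fogel} prove a related equalizer property for leave-one-out regret on finite alphabets.

The paper is organized as follows. Section~\ref{sec_gauge} introduces the symmetry, and Section~\ref{sec_gain} derives the optimal performance inequality. Section~\ref{sec_ml} classifies the models in which maximum likelihood can be improved. Section~\ref{sec_size} computes the gain, and Section~\ref{sec_example} gives two examples. In Section~\ref{sec_nishimori} we show in what sense the Nishimori condition is singled out. The last section summarizes the results and their limits.

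\section{Gauge invariance in KL risk}\label{sec_gauge}

The sample space $\X$ is a connected smooth manifold of positive dimension, possibly with boundary, with a smooth positive volume element $dx$. A domain in $\mathbb R^d$ is an example. An \emph{estimator} is a measurable conditional density $P(x|\xi)>0$ that is symmetric in $\xi\in\X^N$. In statements that no improvement exists, the competitor may be any conditional density. Null sets are ignored.

Put $n=N+1$ and $z=(z_1,\dots,z_n)=(\xi,x)$, and let $z^{(i)}$ be $z$ with $z_i$ removed. We allow the ground truth to be any symmetric probability density $\mu$ on $\X^n$, and define
\begin{equation}
\R(\mu,P):=\int dz\,\mu(z)\ln\frac{\mu(x|\xi)}{P(x|\xi)}\in[0,\infty].
\end{equation}
For independent data, $\mu=\GT^{\otimes n}$, this is Eq.~(\ref{eq_intro}), and we write $\R(\GT,P)$. If $\pi$ is a finite measure on a family of densities $Q$, and $P_\pi$ is the conditional density of $\mu_\pi:=\int Q^{\otimes n}d\pi$, the chain rule gives~\cite{aitchison}
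\begin{equation}
\int\R(Q,P)\,d\pi=\int\R(Q,P_\pi)\,d\pi+\R(\mu_\pi,P).
\label{eq_mix}
\end{equation}

We call a real measurable function $h(\xi,x)$, symmetric in $\xi$, a \emph{gauge potential} if
\begin{equation}
\sum_{i=1}^n h(z^{(i)},z_i)=0 .
\label{eq_potential}
\end{equation}
It transforms an estimator as
\begin{equation}
P^h(x|\xi):=\frac{P(x|\xi)\,e^{h(\xi,x)}}{Z_h(\xi)},\qquad
Z_h(\xi):=\int dx\,P(x|\xi)\,e^{h(\xi,x)}.
\end{equation}
The factor $e^h$ leaves the risk unchanged for every ground truth, so only the normalization contributes.

\begin{lemma}\label{lem_gauge}
If $Z_h$ is bounded above and $\R(\mu,P)<\infty$, then
\begin{equation}
\R(\mu,P)-\R(\mu,P^h)=\langle-\ln Z_h(\xi)\rangle_\mu .
\end{equation}
\end{lemma}

\begin{proof}
The functions $A=\ln[\mu(x|\xi)/P]$ and $A'=\ln[\mu(x|\xi)/P^h]$ have $\mu$-integrable negative parts, and $A$ is integrable. Hence $h=A-A'+\ln Z_h$ has an integrable positive part. By Eq.~(\ref{eq_potential}), $-h$ is a sum of $N$ terms distributed as $h$. Thus $h$ is integrable with mean zero. Now take expectations in $A-h=A'-\ln Z_h$, where both terms on the right have integrable negative parts.
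\end{proof}

Any gauge with $Z_h<1$ is therefore a guaranteed regularization. This condition does not involve the ground truth.

\section{Optimal performance inequality}\label{sec_gain}

Let $G(z):=\prod_{i}P(z_i|z^{(i)})^{1/n}$. For a positive symmetric function $u$ on $\X^N$, define
\begin{align}
(\K u)(\xi)&:=\int dx\,G(z)\prod_{i=1}^n u(z^{(i)})^{1/n},\\
h_u(\xi,x)&:=\ln\frac{G(z)\prod_i u(z^{(i)})^{1/n}}{P(x|\xi)\,u(\xi)} .
\end{align}
Then $h_u$ is a gauge potential with $Z_{h_u}=\K u/u$. The operator $\K$ is monotone and homogeneous of degree one.

We also need a local test, modeled on Kolmogorov's criterion for detailed balance~\cite{kolmogorov}. For $\zeta\in\X^{N-1}$ and $a,b,c\in\X$, put
\begin{equation}
W:=\ln\frac{P(b|\zeta,a)\,P(c|\zeta,b)\,P(a|\zeta,c)}{P(a|\zeta,b)\,P(b|\zeta,c)\,P(c|\zeta,a)} .
\label{eq_W}
\end{equation}
We say that $P$ has a \emph{circulation} if, for some $\zeta,a,b,c$, we have $W\ne0$ and $P$ is continuous near the six arguments in Eq.~(\ref{eq_W}).

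\begin{theorem}\label{th_gain}
For every estimator $P$ and every $N\ge1$, the number $\Gamma:=\inf_\mu\R(\mu,P)$ is finite, and the following hold.

(a) There is a gauge potential $h$ with
\begin{equation}
\R(\mu,P^h)\le\R(\mu,P)-\Gamma\quad\text{for every }\mu .
\label{eq_performance}
\end{equation}
No conditional density achieves this with a larger constant.

(b) Suppose that $\X$ has finite volume and $\ln P$ is bounded. Then the normalized iterates $\K^j1$ converge geometrically to a positive solution of $\K u=e^{-\Gamma}u$. For $h=h_u$, Eq.~(\ref{eq_performance}) is an equality for every $\mu$, and the infimum defining $\Gamma$ is attained.

(c) If $P$ has a circulation, there is a gauge potential $h$ with $\R(\mu,P^h)<\R(\mu,P)$ whenever $\R(\mu,P)<\infty$. In the setting of (b), it follows that $\Gamma>0$.
\end{theorem}

\begin{proof}
(a) Let $u>0$ be symmetric with $\int u=1$. Each $\nu_i(z):=u(z^{(i)})P(z_i|z^{(i)})$ is a probability density. By H\"older's inequality, $I:=\int\K u=\int\prod_i\nu_i^{1/n}$ lies in $(0,1]$. For the symmetric density $\mu=I^{-1}\prod_i\nu_i^{1/n}$, symmetry and the chain rule give
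\[
-\ln I=\frac1n\sum_iD[\mu,\nu_i]=D[\mu,\nu_n]\ge\R(\mu,P)\ge\Gamma .
\]
Hence $\Gamma<\infty$, and $\int\K u\le e^{-\Gamma}\int u$ for all integrable $u$.

Fix a positive symmetric probability density $u_0$ and a number $s>e^{-\Gamma}$. The sequence $u_{j+1}=u_0+s^{-1}\K u_j$ increases and is bounded in $L^1$. Its limit satisfies $\K u\le su$. We thus obtain gauge potentials $h_j$ with $Z_{h_j}\le e^{-\Gamma}+1/j$.

Koml\'os' theorem~\cite{komlos} states that a sequence bounded in $L^1$ of a probability space has a subsequence whose arithmetic means converge almost everywhere to a finite limit. Apply it to $e^{h_j}$ under the density $u_0(\xi)P(x|\xi)$, and call the limit $r$. Fatou's lemma gives $\int dx\,Pr\le e^{-\Gamma}$. Concavity of the logarithm gives $\prod_ir(z^{(i)},z_i)\ge1$. Therefore
\[
h:=\ln r-\frac1n\sum_i\ln r(z^{(i)},z_i)
\]
is a gauge potential with $Z_h\le e^{-\Gamma}$, and Lemma~\ref{lem_gauge} proves Eq.~(\ref{eq_performance}). A larger constant would make some risk negative.

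(b) Write ${\rm osc}=\sup-\inf$, $\kappa={\rm osc}\ln G$, and $F(f)=\ln\K e^f$. Let $\mathcal C$ be the convex set of measurable symmetric functions that change by at most $n\kappa$ when one argument is changed. Changing one $\xi_i$ affects only $N$ of the $n$ factors $u(z^{(j)})^{1/n}$. For $f\in\mathcal C$ it therefore changes $F(f)$ by at most $\kappa+N\kappa$, so $F$ preserves $\mathcal C$.

For $f,f'\in\mathcal C$, differentiation along the segment between them gives
\[
[F(f)-F(f')](\xi)=\int dx\,m(x|\xi)\,\frac1n\sum_i(f-f')(z^{(i)}).
\]
Here $m$ is a conditional density. It is bounded below by a constant $\delta>0$ independent of $f,f'$, because ${\rm osc}\le Nn\kappa$ on $\mathcal C$. The right side is a Markov operator that replaces any given coordinate with probability $1/n$. A product of $N$ such operators dominates the kernel $(\delta/n)^Nd\xi'$, so $F^N$ is a strict contraction for ${\rm osc}$. Since $\mathcal C$ is complete modulo constants, the normalized iterates converge geometrically to a solution of $\K u=\lambda u$ with $\ln u$ bounded.

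By Lemma~\ref{lem_gauge}, $\R(\mu,P^{h_u})=\R(\mu,P)+\ln\lambda$. This also holds for infinite risks, because $h_u$ is bounded. The estimator $P^{h_u}$ is the conditional density of $\mu_*\propto G\prod_iu(z^{(i)})^{1/n}$, so the left side attains its minimum $0$ at $\mu_*$. Hence $-\ln\lambda=\Gamma=\R(\mu_*,P)$.

(c) By continuity we may take the $N+2$ points $\zeta_j,a,b,c$ to be distinct. Write $P_{ab}=P(b|\zeta,a)$, and so on. We seek an antisymmetric array $\alpha$ on $\{a,b,c\}$ with $\sum_{y'}P_{yy'}\alpha_{yy'}=-1$ for each $y$. This system for $\alpha_{ab},\alpha_{bc},\alpha_{ca}$ has determinant $P_{ab}P_{bc}P_{ca}-P_{ba}P_{cb}P_{ac}\ne0$, so it is solvable.

Surround the $N+2$ points by small disjoint neighborhoods of equal volume. Set $h(\xi,x)=s\alpha_{yy'}$ if $\xi$ has one point near each $\zeta_j$ and one near $y$, while $x$ is near $y'$. Set $h=0$ otherwise. Antisymmetry gives Eq.~(\ref{eq_potential}). If the neighborhoods and then $s>0$ are small enough, $Z_h<1$ on the set $A$ of samples just described, and $Z_h=1$ elsewhere.

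To spread the strict inequality, replace $h$ by the gauge potential
\[
h'=h+\frac1n\sum_i\ln Z_h(z^{(i)})-\ln Z_h(\xi).
\]
Then
\[
Z_{h'}(\xi)=\int dx\,P^h(x|\xi)\prod_iZ_h(z^{(i)})^{1/n}\le1 ,
\]
strictly if some $Z_h(z^{(i)})<1$ for a set of $x$ of positive measure. By induction and Fubini's theorem, after $j$ repetitions $Z<1$ at every $\xi$ for which $\{y\in\X^j:(y,\xi_{j+1},\dots,\xi_N)\in A\}$ has positive measure. For $j=N$ this is every $\xi$, and Lemma~\ref{lem_gauge} applies. In the setting of (b), $\Gamma=\R(\mu_*,P)>\R(\mu_*,P^h)\ge0$.
\end{proof}

\section{Improvement of maximum likelihood estimation}\label{sec_ml}

Let $\mathcal M=\{p_\theta\}$ be a family of positive densities indexed by a connected real-analytic manifold $\Theta$ of dimension $k\ge1$. Put $\ell(x,\theta)=\ln p_\theta(x)$, and denote derivatives in $\theta$ by subscripts. We call the model \emph{regular} if $\ell$ is smooth, is analytic in $\theta$, and satisfies the following conditions.

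(R1) For each $\theta$, the functions $1,\ell_1,\dots,\ell_k$ of $x$ are linearly independent.

(R2) For all large $N$, the likelihood has a maximizer for almost every $\xi$. We fix a measurable symmetric choice $\hat\theta(\xi)$ and put $\ML(x|\xi)=p_{\hat\theta(\xi)}(x)$.

(R3) The maximizer is stable at one distribution. That is, there are a compactly supported probability measure $\rho_0$ and a nondegenerate maximum $\theta_0$ of $\int\ell\,d\rho_0$ with this property: if probability measures $\rho_j$ on a common compact set converge weakly to $\rho_0$, the maximizers of $\int\ell\,d\rho_j$ exist for large $j$ and tend to $\theta_0$.

The normal, gamma and beta families and the logistic and Cauchy location families are examples. We call a regular model a \emph{Gaussian shift} if
\begin{equation}
p_\theta(x)=p_0(x)\exp\left[\eta(\theta)\cdot t(x)-|\eta(\theta)|^2/2\right],
\label{eq_shift}
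\end{equation}
where $t(x)\in\mathbb R^k$ is standard normal under the density $p_0$. In other words, a sufficient statistic is normal with unknown mean and known covariance.

\begin{theorem}\label{th_ml}
For a regular model, the following hold for all sufficiently large $N$.

(a) Unless the model is a Gaussian shift with $k\le2$, there is a gauge potential $h$ such that
\begin{equation}
\R(\mu,\ML^h)<\R(\mu,\ML)
\end{equation}
for every ground truth $\mu$ for which the right side is finite.

(b) If the model is a Gaussian shift with $k\le2$, and $\R(\GT,P')\le\R(\GT,\ML)$ for every $\GT$, then $P'=\ML$ almost everywhere.
\end{theorem}

The threshold for $N$ depends only on the model. The next three subsections show that $\ML$ has a circulation for all large $N$ unless the model is a Gaussian shift. By Theorem~\ref{th_gain}(c), only the Gaussian shifts then remain.

\subsection{Circulation of the maximum likelihood estimator}

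Let $O\subset\X$ be any connected, relatively compact open set containing the support of $\rho_0$. By (R3) and the implicit function theorem, $\rho_0$ has a weakly open neighborhood $\mathcal U$, among probability measures on $\overline O$, in which $\int\ell\,d\rho$ has a unique maximizer $\hat\theta(\rho)$. This maximizer is nondegenerate, continuous in $\rho$, and as close to $\theta_0$ as we wish. Put
\[
\Phi(\rho):=\int\ell(x,\hat\theta(\rho))\,d\rho(x).
\]
We extend $\Phi$ to small signed perturbations of $\rho$ by following the local maximum. Its directional derivatives are multilinear in the perturbation and depend continuously on finitely many $\theta$-derivatives of $\int\ell\,d\rho$ near $\theta_0$. Let $\partial_x$ be the derivative in the direction of the point mass $\delta_x$. The likelihood equation gives $\partial_x\Phi(\rho)=\ell(x,\hat\theta(\rho))$.

Fix $\rho\in\mathcal U$ and $a,b,c\in O$. For each $N$ choose $\zeta\in O^{N-1}$ so that its empirical distribution $\rho_\zeta$ tends to $\rho$, and put $\epsilon=1/(N-1)$. For large $N$, $\ML$ is continuous near the arguments in Eq.~(\ref{eq_W}), and
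\[
\ln\ML(b|\zeta,a)=\partial_b\Phi(\rho_\zeta+\epsilon\delta_a).
\]
In the Taylor expansion of $W$, the terms of order $1$ and $\epsilon$ cancel. The next term is $\epsilon^2/2$ times the cyclic sum of $(\partial_a^2\partial_b-\partial_a\partial_b^2)\Phi$. With $\omega(a,b):=(\partial_b-\partial_a)^3\Phi(\rho)$, we obtain
\begin{equation}
W=\frac{\epsilon^2}{6}\left[\omega(a,b)+\omega(b,c)+\omega(c,a)\right]+o(\epsilon^2).
\end{equation}
If the bracket is nonzero for some $O,\rho,a,b,c$, then $\ML$ has a circulation for all large $N$. We assume from now on that it always vanishes.

Then $\omega(a,b)=\omega(c,b)-\omega(c,a)$. On the other hand, $\omega(a,b)$ is a bounded trilinear form evaluated on three copies of $\ell(b,\cdot)-\ell(a,\cdot)$, so it is $O(|b-a|^3)$ in a chart. Hence $\omega(c,\cdot)$ has zero derivative. Since $O$ is connected,
\begin{equation}
(\partial_b-\partial_a)^3\Phi(\rho)=0\qquad(a,b\in O,\ \rho\in\mathcal U).
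\label{eq_cubic}
\end{equation}

\subsection{Reduction to an exponential family}

By (R1), there are points $x_0,\dots,x_k$ such that the functions $\eta_j(\theta):=\ell(x_j,\theta)-\ell(x_0,\theta)$ are coordinates near $\theta_0$. We use these coordinates. Fix any $x\in\X$ and put $f_x=\ell(x,\cdot)-\ell(x_0,\cdot)$. For a large enough $O$, choose $\rho\in\mathcal U$ with finite support $S\subset O$ containing $x,x_0,\dots,x_k$. Parametrize the nearby probability measures on $S$ by the weights of the points other than $x_0$. By Eq.~(\ref{eq_cubic}), $\Phi$ is locally a polynomial of degree at most two in each weight.

Let $\gamma$ and $B$ be the gradient and Hessian of $f_x$ at $\hat\theta(\rho)$, and let $-J<0$ be the Hessian of $\int\ell\,d\rho$ there. The signed measure
\[
\nu=\delta_x-\delta_{x_0}-\sum_j\gamma_j(\delta_{x_j}-\delta_{x_0})
\]
satisfies $\int\ell\,d\nu=f_x-\gamma\cdot\eta$. For small $s$, the measure $\rho+s\nu$ therefore has the same maximizer as $\rho$, with Hessian $-(J-sB)$.

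Changing the weights of $x_1,\dots,x_k$ adds a linear function of $\eta$ to the log-likelihood. Thus the Hessian of $\Phi$ in these weights at $\rho+s\nu$ is $(J-sB)^{-1}$, which must be a polynomial in $s$. Diagonalizing $J$ and $B$ simultaneously turns its entries into $(1-s\lambda_j)^{-1}$. Hence all $\lambda_j$ vanish and $B=0$.

As the same $k$ weights vary, $\hat\theta(\rho)$ covers an open set. On this set $f_x$ is affine in $\eta$, say $f_x=c(x)+t(x)\cdot\eta$. By analyticity this holds on all of $\Theta$. Since $x$ was arbitrary,
\begin{equation}
p_\theta(x)=e^{c(x)+\eta(\theta)\cdot t(x)-\psi(\eta(\theta))},\qquad
\psi(\eta):=\ln\int dx\,e^{c+\eta\cdot t}.
\end{equation}
The function $t(x)=\nabla_\eta f_x(\theta_0)$ is smooth, $t(x_0)=0$, and $t(x_j)=e_j$ is the $j$th unit vector.

\subsection{Reduction to a Gaussian shift}

By (R1), $d\eta$ is nonsingular everywhere, so $\eta(\Theta)$ is open and connected. The same is true of the set of means $M=\nabla\psi(\eta(\Theta))$. The Legendre transform $\phi$ of $\psi$ is analytic on $M$ with positive definite Hessian, and
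\[
\Phi(\rho)=\int c\,d\rho+\phi\left(\int t\,d\rho\right).
\]
Varying the weights of $x_1,\dots,x_k$ shows that $\phi$ agrees with a polynomial $q$ of degree at most two in each variable, first on an open subset of $M$ and hence on $M$.

By (R2) and the likelihood equation, $M$ contains $\bar t(\xi):=N^{-1}\sum_it(\xi_i)$ for almost every $\xi$ and all large $N$. Thus $M$ is dense in the closed convex hull $C$ of $t(\X)$.

Suppose that $C$ has a boundary point $m$. Take $e\ne0$ with $e\cdot(t-m)\ge0$ on $\X$, and a sequence $m^{(j)}\to m$ in $M$. The corresponding natural parameters $\eta^{(j)}=\nabla q(m^{(j)})$ converge, and so do the numbers $\psi(\eta^{(j)})=\eta^{(j)}\cdot m^{(j)}-q(m^{(j)})$. The corresponding densities therefore converge pointwise to a positive function, while the means of $e\cdot(t-m)$ under them tend to zero. By Fatou's lemma and continuity, $t(\X)$ lies in a hyperplane. This is impossible, since it contains $0,e_1,\dots,e_k$. Hence $C=\mathbb R^k$.

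The Hessian of $q$ is now positive on a dense set, so $q$ is convex on $\mathbb R^k$. It is bounded below by an affine function, and
\[
q(m)\le\frac1k\sum_jq(km_je_j)=O(1+|m|^2).
\]
Thus $q$ is quadratic, and so is $\psi$ on the open set $\eta(\Theta)$. It follows that $t$ is normal under $p_{\theta_0}$. Standardizing $t$ gives Eq.~(\ref{eq_shift}).

\subsection{Gaussian shifts}

In a Gaussian shift the maximum likelihood estimate of $\eta$ is $\bar t$, so $t(x)-\bar t$ is standard normal under $\ML(\cdot|\xi)$.

Let $k\ge3$. Following Stein~\cite{stein}, we use a strictly superharmonic function, $U(w)=(1+|w|^2)^{1-k/2}$. We apply it to the weighted mean $w(\xi)=\frac{2}{Nn}\sum_jj\,t(\xi_j)$, which satisfies
\[
w(\xi_2,\dots,\xi_N,x)=w(\xi)+\frac2n\left[t(x)-\bar t\,\right].
\]
Define $h(\xi,x)$ as the average, over the $N!$ orderings of $\xi$, of
\begin{equation}
\ln\frac{U(w(\xi_2,\dots,\xi_N,x))}{U(w(\xi_1,\dots,\xi_N))}.
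\label{eq_stein}
\end{equation}
The average of Eq.~(\ref{eq_stein}) over all orderings of $z$ is zero, so $h$ is a gauge potential. By superharmonicity, each ratio in Eq.~(\ref{eq_stein}) has mean less than one under $\ML(\cdot|\xi)$. A geometric mean is at most the arithmetic mean, so $Z_h<1$. Lemma~\ref{lem_gauge} completes the proof of (a).

For $k\le2$ we use Blyth's method~\cite{blyth,bgx}, with ground truths slightly narrower than the model. Let $\varphi_\sigma$ be the centered normal density with covariance $\sigma I$, and put
\[
Q_m(x)=p_0(x)\,\frac{\varphi_{N/n}(t(x)-m)}{\varphi_1(t(x))},\qquad m\in\mathbb R^k .
\]
The risk $\R(Q_m,\ML)$ is finite and independent of $m$. Since $(N/n)(1+1/N)=1$, $\ML$ is the predictive density of this family for the flat prior.

Take a weight $\pi=\chi^2$, where $\chi$ is smooth, compactly supported, and equal to one on the unit ball. Write $\pi_\sigma=\pi*\varphi_\sigma$, $\sigma_1=N/n^2$ and $\sigma_2=1/n$. Then $P_\pi/\ML=\pi_{\sigma_1}(\bar t(z))/\pi_{\sigma_2}(\bar t(\xi))$, and the heat equation gives
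\begin{align*}
\R(\mu_\pi,\ML)&=\int\pi_{\sigma_1}\ln\pi_{\sigma_1}-\int\pi_{\sigma_2}\ln\pi_{\sigma_2}\\
&=2\int_{\sigma_1}^{\sigma_2}d\sigma\int|\nabla\sqrt{\pi_\sigma}|^2\le\frac{2}{n^2}\int|\nabla\chi|^2 .
\end{align*}
The last step holds because convolution decreases Fisher information. If $P'$ is as in (b), Eq.~(\ref{eq_mix}) gives $\R(\mu_\pi,P')\le\R(\mu_\pi,\ML)$. Pinsker's inequality and the triangle inequality then yield
\[
\int d\xi\,\mu_\pi(\xi)\,\|P'(\cdot|\xi)-\ML(\cdot|\xi)\|_1^2\le\frac{16}{n^2}\int|\nabla\chi|^2 .
\]
The marginal $\mu_\pi(\xi)$ is at least the positive contribution of the unit ball, which does not depend on $\chi$. For $k\le2$ the unit ball has zero capacity, so the right side can be made arbitrarily small. Thus $P'=\ML$, and Theorem~\ref{th_ml} is proved.

\section{Size of the guaranteed gain}\label{sec_size}

In the present section the model is \emph{compact}. By this we mean that $\X$ is compact, $\Theta$ is a compact connected manifold without boundary, $\ell$ is smooth, (R1) holds, and $\theta\mapsto p_\theta$ is injective. Theorem~\ref{th_gain}(b) applies to $\ML$ and lowers the risk of every ground truth by the same number $\Gamma_N$. One might hope to gain more by giving up dependent data, so we also consider
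\[
\Gamma_N^{\rm ind}:=\sup_{P'}\inf_{\GT}\left[\R(\GT,\ML)-\R(\GT,P')\right]\ge\Gamma_N ,
\]
where the infimum runs over densities with $\R(\GT,\ML)<\infty$.

Let $\langle\cdot\rangle_\theta$ be the expectation under $p_\theta$. We equip $\Theta$ with the Fisher metric $g_{ij}=\langle\ell_i\ell_j\rangle_\theta$, its volume, and its Laplacian $\Delta$. Repeated indices are summed. In terms of the skewness $T_i=g^{jl}\langle\ell_i\ell_j\ell_l\rangle_\theta$, define
\begin{equation}
H:=-2\Delta-\frac12\,{\rm div}\,T+\frac18|T|^2 .
\end{equation}

\begin{theorem}\label{th_size}
For a compact model,
\begin{equation}
\lim_{N\to\infty}N^2\Gamma_N=\lim_{N\to\infty}N^2\Gamma_N^{\rm ind}=E_0 ,
\end{equation}
where $E_0$ is the lowest eigenvalue of $H$. It is positive unless $T$ is a gradient, in which case it is zero.
\end{theorem}

Operators of this kind are familiar from second-order risk comparisons inside a model~\cite{levit,hartigan,komaki06}. In particular, Hartigan~\cite{hartigan} found that maximum likelihood is asymptotically inadmissible there when it corresponds to no prior. Theorem~\ref{th_size} concerns a gain that is obtained at finite $N$ for every ground truth.

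Let $\Psi>0$ be the ground state of $H$, with $\int\Psi^2=1$, and put $v=2\nabla\ln\Psi+T/2$. The quadratic form of $H$ is $f\mapsto\frac12\int|2\nabla f+Tf/2|^2$. This and $H\Psi=E_0\Psi$ give
\begin{equation}
\frac12\int|v|^2\Psi^2=E_0,\qquad
{\rm div}\,v-\frac12T\cdot v+\frac12|v|^2=-E_0 .
\label{eq_v}
\end{equation}
The quadratic form also proves the last sentence of the theorem.

At the center of normal coordinates, differentiating $g_{jj}$ once and $\int p_\theta=1$ three times gives
\begin{equation}
\langle\ell_{ij}\ell_j\rangle_\theta=-\frac12T_i,\qquad
\langle\ell_{ijj}\rangle_\theta+\left\langle\ell_i\frac{\Delta p_\theta}{p_\theta}\right\rangle_\theta=T_i .
\label{eq_bartlett}
\end{equation}
We regard $\mathcal M$ as a subset of the compact space of probability measures on $\X$. It has a weakly open neighborhood $\mathcal U$ on which the maximizer $\hat\theta(\rho)$ is unique, nondegenerate and continuous. The function $\Phi(\rho)=\max_\theta\int\ell\,d\rho$ is continuous everywhere. We write $\rho_\xi$ and $\rho_z$ for empirical distributions.

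\subsection{Upper bound}

For large $N$,
\begin{equation}
Q_\theta:=p_\theta-\frac{1}{2N}\Delta p_\theta
\end{equation}
is a positive probability density. Give these ground truths the weight $\pi=\Psi^2$. By Eq.~(\ref{eq_mix}), $\Gamma_N^{\rm ind}\le\R(\mu_\pi,\ML)$.

By Hoeffding's inequality, $\rho_\xi$ lies in a fixed compact neighborhood of $\mathcal M$ inside $\mathcal U$, except with exponentially small probability. The exceptional samples are negligible because $\ln(P_\pi/\ML)$ is uniformly bounded.

For the other samples, put $\rho=\rho_\xi$ and $L=\int\ell\,d\rho$. The posterior density is proportional to $e^{NL}A_N$, where
\[
A_N=A+O(N^{-1}),\qquad A:=\Psi^2\exp\left(-\frac12\int\frac{\Delta p_\theta}{p_\theta}\,d\rho\right),
\]
uniformly and with all derivatives. Use normal coordinates at $\hat\theta(\rho)$, and let $J^{ij}$ be the inverse of $-L_{ij}$. Laplace's expansion~\cite{tierney} gives the posterior mean of a smooth function $f$ as
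\[
f+\frac1N\left[\frac12J^{ij}f_{ij}+f_iJ^{ij}\left(\partial_j\ln A+\frac12J^{lm}L_{jlm}\right)\right]+O(N^{-2}),
\]
evaluated at $\hat\theta(\rho)$. The error is uniform by compactness. Applying this to $Q_\theta(x)$, we obtain
\[
P_\pi(x|\xi)=\ML(x|\xi)\left[1+N^{-1}Y(\rho_\xi,x)+O(N^{-2})\right]
\]
with $Y$ continuous. Since both densities are normalized, $N^2D[P_\pi,\ML]=\frac12\langle Y^2\rangle_{\hat\theta}+O(N^{-1})$.

At $\rho=p_\theta$ we have $J^{ij}=\delta^{ij}$, so the second derivative term cancels the correction in $Q_\theta$. Differentiating $\langle\Delta p_\theta/p_\theta\rangle_\theta=0$ gives
\[
\partial_j\ln A=2\partial_j\ln\Psi+\frac12\left\langle\ell_j\frac{\Delta p_\theta}{p_\theta}\right\rangle_\theta .
\]
By Eq.~(\ref{eq_bartlett}), $Y(p_\theta,x)=v^i\ell_i(x,\theta)$. Under $\mu_\pi$, $\rho_\xi$ converges in law to $p_\theta$ with $\theta\sim\Psi^2$. Hence
\[
N^2\R(\mu_\pi,\ML)\to\frac12\int|v|^2\Psi^2=E_0,
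\]
and $\limsup N^2\Gamma_N^{\rm ind}\le E_0$.

\subsection{Lower bound}

By Theorem~\ref{th_gain}(b) and the upper bound, there are ground truths $\mu_N$ with $\R(\mu_N,\ML)=\Gamma_N\to0$. We first show that $\rho_\xi$ concentrates on $\mathcal M$ under $\mu_N$. Any subsequential limit in law $(\rho,\theta,x)$ of $(\rho_\xi,\hat\theta(\xi),x)$ has four properties.

(i) Given $\rho$, the point $x$ has law $\rho$. Indeed, by symmetry $x$ has law $\rho_z$ given $\rho_z$, and $\|\rho_z-\rho_\xi\|\le2/n$.

(ii) Given $(\rho,\theta)$, the point $x$ has law $p_\theta$, by Pinsker's inequality.

(iii) The parameter $\theta$ maximizes $\int\ell\,d\rho$, by continuity.

(iv) We have $\langle\ell(x,\theta)\rangle\le\langle\Phi(\rho)\rangle$. To see this, let $\theta_z$ maximize the likelihood of $z$. Adding the two inequalities that express the maximality of $\theta_z$ and of $\hat\theta(z^{(i)})$ gives $\ell(z_i,\hat\theta(z^{(i)}))\le\ell(z_i,\theta_z)$. The average of the right side over $i$ is $\Phi(\rho_z)$.

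Now draw $\theta'$ from the conditional law of $\theta$ given $\rho$, conditionally independently of $(\theta,x)$. By (i) and (iii), $\langle\ell(x,\theta')\rangle=\langle\Phi(\rho)\rangle$. By (ii) and (iv),
\[
\langle D[p_\theta,p_{\theta'}]\rangle=\langle\ell(x,\theta)-\ell(x,\theta')\rangle\le0 .
\]
Thus $\theta=\theta'$ almost surely, so $\theta$ is a function of $\rho$. Comparing (i) with (ii) gives $\rho=p_\theta$, as claimed.

Next we build a gauge potential from the likelihood equation. Choose a cutoff $\chi(\rho)$ that is supported in $\mathcal U$ and equals one near $\mathcal M$. By compactness, it can be taken to be a smooth function of finitely many integrals of continuous functions against $\rho$. Put
\[
V(\rho,x)=\chi(\rho)\,v^i(\hat\theta(\rho))\,\ell_i(x,\hat\theta(\rho)),\qquad h(\xi,x)=\frac1nV(\rho_z,x).
\]
Since $\int V(\rho,x)\,d\rho(x)=0$, the function $h$ is a gauge potential. Let $V'(\rho,x)$ be the derivative of $V(\cdot,x)$ in the direction $\delta_x-\rho$. We have $\rho_z=\rho_\xi+(\delta_x-\rho_\xi)/n$, and $V(\rho_\xi,\cdot)$ has mean zero under $\ML(\cdot|\xi)$. Taylor's formula therefore gives, uniformly in $\xi$,
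\[
\ln Z_h(\xi)=n^{-2}\Lambda(\rho_\xi)+O(n^{-3}),\qquad
\Lambda(\rho):=\left\langle V'+\tfrac12V^2\right\rangle_{\hat\theta(\rho)} .
\]
The function $\Lambda$ is continuous and vanishes outside the support of $\chi$.

At $\rho=p_\theta$, in normal coordinates, the derivative of $\hat\theta^j$ in the direction $\delta_x-\rho$ is $\ell_j(x,\theta)$. By Eqs.~(\ref{eq_bartlett}) and (\ref{eq_v}),
\[
\Lambda(p_\theta)=\partial_iv^i+v^i\langle\ell_{ij}\ell_j\rangle_\theta+\frac12|v|^2=-E_0 .
\]
Lemma~\ref{lem_gauge} and $\R(\mu_N,\ML^h)\ge0$ now give
\[
n^2\Gamma_N\ge-\langle\Lambda(\rho_\xi)\rangle_{\mu_N}+O(n^{-1})\to E_0 .
\]
This proves Theorem~\ref{th_size}.

\section{Simple examples}\label{sec_example}

\subsection{Location on a circle}

Let $p_\theta(x)=p(x-\theta)$ on the circle, where $p$ is smooth and positive and has no rotational symmetry. Then $g$ and $T$ are constant, and so is the ground state. Theorem~\ref{th_size} gives
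\begin{equation}
\Gamma_N=\frac{1}{8N^2}\frac{\langle\ell_1^3\rangle_\theta^2}{\langle\ell_1^2\rangle_\theta^3}+o(N^{-2}).
\end{equation}
The gain is fixed by the skewness of the score in the model, even if the ground truth bears no resemblance to $p$.

\subsection{Normal distributions with unknown mean and covariance}

Let $\X=\mathbb R^d$ and $N>d$. The estimator $\ML$ is the normal density with the sample mean $\bar\xi$ and the sample covariance $V_\xi$. Put $q=(x-\bar\xi)^TV_\xi^{-1}(x-\bar\xi)$. The scatter matrix of $z$ is
\[
S:=\sum_i(z_i-\bar z)(z_i-\bar z)^T=NV_\xi+\frac Nn(x-\bar\xi)(x-\bar\xi)^T .
\]
Since $x-\bar z=(N/n)(x-\bar\xi)$, the Sherman -- Morrison formula gives
\[
(x-\bar z)^TS^{-1}(x-\bar z)=\frac Nn\,\frac{q}{n+q}.
\]
The leverages on the left sum to $d$ over the $n$ points, an identity also used in Refs.~\cite{forster,mourtada}. Hence $h=\alpha[q/(n+q)-d/N]$ is a gauge potential for every $\alpha$.

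Under $\ML(\cdot|\xi)$, $q$ is chi-squared with $d$ degrees of freedom, so $Z_h$ is a constant $Z(\alpha)$. Its minimizer $\alpha_*$ exists because $0<d/N<1$, and it depends only on $N$ and $d$. By Lemma~\ref{lem_gauge}, the estimator
\begin{equation}
P_*(x|\xi)\propto\exp\left(-\frac q2+\frac{\alpha_*q}{N+1+q}\right)
\end{equation}
lowers the risk of every ground truth by exactly $-\ln Z(\alpha_*)$.

To bound this gain, put $r=(N+1)/(N-d)$. The concave function $q/(n+q)-d/N$ vanishes at $q=rd$ and lies below its tangent there. Thus $Z(\alpha_*)\le e^{-srd}(1-2s)^{-d/2}$ for $0<s<1/2$. Taking $1-2s=1/r$ yields
\begin{equation}
\R(\mu,P_*)\le\R(\mu,\ML)-\frac d2\,(r-1-\ln r)
\end{equation}
for every $\mu$ and every $N>d$. The guaranteed gain is thus proportional to $d$ when $d/N$ is fixed. For $N=2d$ it exceeds $0.15\,d$.

\section{Relation to the Nishimori condition}\label{sec_nishimori}

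We return to the estimator of Ref.~\cite{ichiki}. For $m\ge2$ distinct positive continuous densities $P_1,\dots,P_m$, it reads
\begin{equation}
\hat P_\beta(x|\xi)=\frac{\sum_jP_j(x)\prod_iP_j(\xi_i)^{\beta/N}}{\sum_j\prod_iP_j(\xi_i)^{\beta/N}} .
\end{equation}
Although $\beta=N$ need not be best for a given ground truth, it is the only positive inverse temperature that cannot be improved for all of them.

\begin{theorem}
Let $N\ge\binom{m+2}{3}$ and $0<\beta<\infty$. If $\beta\ne N$, a gauge transformation strictly lowers the risk of $\hat P_\beta$ for every ground truth of finite risk. If $\beta=N$, any conditional density that is at least as good for every $\GT$ equals $\hat P_N$ almost everywhere.
\end{theorem}

\begin{proof}
The second statement is the classical consequence of Eq.~(\ref{eq_mix}) for the uniform weight on $P_1,\dots,P_m$, under which the average risk of $\hat P_N$ is at most $\ln m$.

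Let $\gamma=\beta/N\ne1$, and suppose that $\hat P_\beta$ has no circulation. Put $w_j=\prod_iP_j(\zeta_i)^\gamma$ and $K_{ab}=\sum_jw_jP_j(a)^\gamma P_j(b)$. The normalizations cancel in Eq.~(\ref{eq_W}), so
\begin{equation}
K_{ab}K_{bc}K_{ca}-K_{ba}K_{cb}K_{ac}=0
\label{eq_K}
\end{equation}
for all $\zeta,a,b,c$. This is a cubic form in $w$. Each monomial $w_jw_{j'}w_{j''}$ equals $\prod_if(\zeta_i)$ with $f=(P_jP_{j'}P_{j''})^\gamma$.

The functions $\ln P_j$ are distinct modulo constants. Some finitely supported signed measure of mass zero therefore gives them distinct integrals. Label the models so that these integrals decrease. Comparing integrals shows that $f_*=(P_1^2P_2)^\gamma$ is not proportional to the function $f$ of any other monomial. For each other monomial, choose a two-point signed measure that annihilates its $f$ but not $f_*$. There are at most $N-1$ such monomials, so we can integrate Eq.~(\ref{eq_K}) against these measures in different variables $\zeta_i$. It follows that the coefficient of $w_1^2w_2$ vanishes. With $r=P_2/P_1$, this means
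\[
\det\begin{pmatrix}1&1&1\\ r(a)&r(b)&r(c)\\ r(a)^\gamma&r(b)^\gamma&r(c)^\gamma\end{pmatrix}=0 .
\]
But $r$ is continuous and nonconstant on a connected space, so it takes three distinct values. Since $r^\gamma$ is strictly convex or strictly concave in $r$, the determinant is then nonzero. Hence $\hat P_\beta$ has a circulation, and Theorem~\ref{th_gain}(c) applies.
\end{proof}

\section{Conclusion}

We have shown that, for large samples, the maximum likelihood method admits a regularization that helps for every ground truth in all regular models except the Gaussian shifts with one or two parameters. The mechanism is a gauge symmetry of the risk, which reduces the comparison of two estimators to the normalization $Z_h$. For compact models the optimal gauge gives the same gain for every ground truth, and this gain is governed by the ground state energy of $H$.

Several questions remain open. Theorem~\ref{th_ml} gives no explicit threshold for $N$, and its proof uses the connectedness of the sample space, so it does not cover discrete data. Theorem~\ref{th_size} is proved only for compact models, and it does not give the order of the gain when $T$ is a gradient. Finally, the optimal gauge is defined by an eigenfunction on $\X^N$, which is expensive to compute. In the normal model a single gauge potential already gives a large gain in high dimension, and it would be useful to find equally simple potentials for regression and classification.

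\end{document}
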